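\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\title{Separating the peaks of tree polynomials via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wagner disproved a conjecture of Collins by constructing trees for which the relative positions of the largest coefficients of the adjacency polynomial and the normalized distance polynomial differ by at least $0.3$. We give a short, self-contained proof of this theorem, based on double counting and the triangle inequality. The proof gives a gap tending to $1/2$, and we show separately that this is best possible.
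\end{abstract}

\section{Introduction}

The distance matrix of a tree has been studied since 1971, when Graham and Pollak~\cite{gp} found its determinant. Edelberg, Garey and Graham~\cite{egg} computed further coefficients of its characteristic polynomial, and Graham and Lov\'asz~\cite{gl} expressed all of them through subforest counts. These expressions do not readily show which of the suitably normalized coefficients is largest. Collins~\cite{collins} conjectured that this peak lies in the same relative position as the peak of the adjacency polynomial.

Guided by an example found with a neural network, Wagner~\cite{wagner} proved that the two positions can differ by $0.3$, even when both polynomials have arbitrarily many terms. Individual counterexamples were later found by Monte Carlo search~\cite{rc,vs}, but we know of no other proof of his theorem. On the distance side, his argument quotes a theorem of Aalipour, Abiad, Berikkyzy, Hogben, Kenter, Lin and Tait~\cite{aalipour}, by which the peak of an $N$-vertex tree has index at most $\lceil 2N/3\rceil$. That theorem rests in turn on Newton's inequalities, the signs and unimodality of the coefficients, the Graham--Pollak determinant, and the Edelberg--Garey--Graham formula for the linear coefficient.

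Our purpose is to show that all of these ingredients can be dropped. We use just two properties of the distance matrix: it is symmetric, and two leaves with a common neighbor give it an eigenvector with eigenvalue $-2$. Once almost all eigenvalues equal $-2$, the triangle inequality puts the peak in the middle, whatever the other eigenvalues may be.

Here is a plan of the paper.
\begin{itemize}
\item In Section~\ref{sec:main} we give the complete proof of Wagner's theorem, with a gap tending to $1/2$.
\begin{itemize}
\item In~\S\ref{sub:statement} we state the theorem and describe the trees.
\item In~\S\ref{sub:adj} and~\S\ref{sub:dist} we locate their two peaks.
\end{itemize}
\item In Section~\ref{sec:sharp}, which is not needed for that proof, we show that $1/2$ cannot be improved.
\end{itemize}

\section{Trees whose two peaks are far apart}\label{sec:main}

\subsection{The theorem and the construction}\label{sub:statement}

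Let $T$ be a tree on $N\geq 4$ vertices, with adjacency matrix $A(T)$ and distance matrix $D(T)$. A \emph{peak} of a finite sequence is the position of a largest term. All our statements hold however ties are broken.

List the absolute values of the non-zero coefficients of $\det(xI-A(T))$ in order of increasing degree, numbering the positions from $1$. Write $m(T)$ for the length of this list and $p_A(T)$ for its peak. For the distance matrix, put
\[
\det(D(T)-xI)=\sum_{j=0}^N\delta_jx^j,\qquad d_j=\frac{2^j}{2^{N-2}}|\delta_j|.
\]
The $d_j$ are the \emph{normalized coefficients}. Write $n(T)=N+1$ for their number and $p_D(T)$ for the index $j$ of a largest one.\footnote{The sequence is often stopped at $d_{N-2}$. The peak is the same, since $d_{N-1}=0$ and $d_N=4<\sum_{u<v}D(T)_{uv}^2=d_{N-2}$.} Collins's conjecture compares the two peaks when the sequences are read from opposite ends, and following~\cite{wagner} we measure its failure by
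\[
f(T)=\left|\frac{p_A(T)}{m(T)}-\left(1-\frac{p_D(T)}{n(T)}\right)\right|.
\]

\begin{theorem}\label{thm:main}
There is a sequence of trees $(T_k)$ with $n(T_k)\to\infty$, $m(T_k)\to\infty$ and $f(T_k)\to\frac12$.
\end{theorem}

Wagner's theorem~\cite[Theorem~2.5]{wagner} is this statement with the last condition replaced by $f(T_k)\geq 0.3$ for all $k$. It follows by discarding finitely many terms.

For $k\geq 2$, let $T_k$ consist of a root joined to $k-1$ vertices, called \emph{hubs}, with $k$ new leaves attached to each hub; see Figure~\ref{fig:tree}. This tree has $k^2$ vertices. The idea of hanging many leaves on a few vertices is Wagner's. He joins the hubs along a path, while we keep them non-adjacent to make the matchings easier to count.

\begin{figure}[hbt]
\centering
\begin{tikzpicture}
\fill (0,0) circle (2pt);
\foreach \h in {-2.4,0,2.4}{
  \draw[thick] (0,0) -- (\h,-0.8);
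  \fill (\h,-0.8) circle (3pt);
  \foreach \s in {-0.75,-0.25,0.25,0.75}{
    \draw[thick] (\h,-0.8) -- ({\h+(\s)},-1.6);
    \fill ({\h+(\s)},-1.6) circle (2pt);
  }
}
\end{tikzpicture}
\caption{The tree $T_4$. Each edge contains exactly one of the three hubs.}
\label{fig:tree}
\end{figure}

\subsection{The adjacency polynomial peaks at its first term}\label{sub:adj}

Let $M_j$ denote the number of matchings with $j$ edges in a tree $T$. As $T$ has no cycles, the only permutations contributing to $\det(xI-A(T))$ are products of disjoint transpositions along edges. This gives the classical formula
\begin{equation}\label{eq:match}
\det(xI-A(T))=\sum_j(-1)^jM_jx^{N-2j}.
\end{equation}

\begin{proposition}\label{prop:adj}
We have $m(T_k)=k$ and $p_A(T_k)=1$.
\end{proposition}
\begin{proof}
A matching with $j$ edges covers exactly $j$ hubs, so $M_j=0$ for $j\geq k$. If $j\leq k-2$, it misses some hub and all $k$ leaves attached to that hub, so it can be extended by an edge in at least $k$ ways. Each matching with $j+1$ edges arises from $j+1$ smaller ones, so $(j+1)M_{j+1}\geq kM_j$. Therefore $1=M_0<M_1<\dots<M_{k-1}$, and the claim follows from~\eqref{eq:match}.
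\end{proof}

\subsection{The distance polynomial peaks in the middle}\label{sub:dist}

A large power of $x+1$ dividing a distance polynomial has been used to locate peaks before~\cite{abiad,jana}, in families where the remaining factor is computed explicitly. The next proposition makes that computation unnecessary. Its proof is a variant of the exponential moment argument behind Chernoff's bound.

\begin{proposition}\label{prop:middle}
Consider a sequence of monic polynomials of degrees $N\to\infty$, whose roots are real and, with $o(N)$ exceptions, equal to $-1$. If the coefficient of $x^p$ has the largest absolute value, then $p/N\to\frac12$.
\end{proposition}
\begin{proof}
Write the polynomial as $\sum_j c_jx^j=\prod_{i=1}^N(x-\theta_i)$. Fix a real $s>0$ and a non-real $z$ with $|z|=1$. The triangle inequality, applied first to the expansion of $c_p$ in terms of the roots and then to $\sum_j c_jz^j$, gives
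\[
|c_p|s^p\leq\prod_{i=1}^N(s+|\theta_i|)\qquad\text{and}\qquad\prod_{i=1}^N|z-\theta_i|\leq(N+1)|c_p|.
\]
Consequently
\begin{equation}\label{eq:key}
s^p\leq(N+1)\prod_{i=1}^N\frac{s+|\theta_i|}{|z-\theta_i|}.
\end{equation}
The function $\theta\mapsto(s+|\theta|)/|z-\theta|$ is continuous on $\mathbb R$ and tends to $1$ at $\pm\infty$, so it is bounded. The exceptional roots thus contribute a factor of at most $e^{o(N)}$ to~\eqref{eq:key}. Taking $N$-th roots, we see that every limit point $\alpha$ of the bounded sequence $p/N$ satisfies $s^\alpha\leq(s+1)/|z+1|$. Now let $z\to1$ to obtain
\[
s^\alpha\leq\frac{s+1}{2}\qquad\text{for all }s>0.
\]
The two sides agree at $s=1$, so their derivatives agree there too. That is, $\alpha=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=D(T_k)$. The polynomial $\det(xI-\frac12D)$ has degree $k^2$, its roots are real since $D$ is symmetric, and its coefficient of $x^j$ has absolute value $d_j/4$.

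Two leaves $u,v$ attached to the same hub are at distance $2$ from each other and are equidistant from every other vertex. Hence $\frac12D(e_u-e_v)=-(e_u-e_v)$, where $e_u,e_v$ are standard basis vectors. Each of the $k-1$ hubs supplies $k-1$ independent vectors of this form, supported on its own leaves. So at least $(k-1)^2$ of the $k^2$ roots equal $-1$, and Proposition~\ref{prop:middle} gives $p_D(T_k)/k^2\to\frac12$. We have $n(T_k)=k^2+1$, and Proposition~\ref{prop:adj} gives $m(T_k)=k$ and
\[
f(T_k)=\left|\frac1k-1+\frac{p_D(T_k)}{k^2+1}\right|\longrightarrow\frac12.\qedhere
\]
\end{proof}

\section{The peaks cannot be further apart}\label{sec:sharp}

Inequality~\eqref{eq:key} also gives information about arbitrary trees. Together with an interlacing theorem of Merris, it shows that the trees $T_k$ are asymptotically extremal.

\begin{theorem}\label{thm:sharp}
Along any sequence of trees with $m(T)\to\infty$ we have
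\[
\frac{p_A(T)}{m(T)}\leq\frac12+o(1)\qquad\text{and}\qquad\frac{p_D(T)}{n(T)}\geq\frac12-o(1).
\]
In particular, $f(T)\leq\frac12+o(1)$.
\end{theorem}

We start with a rough form of Darroch's theorem~\cite{darroch} that the mode of a sum of independent Bernoulli variables is close to its mean. Our version allows one positive root.

\begin{proposition}\label{prop:mean}
Let $\theta_1,\dots,\theta_N$ be negative, except possibly for one of them, which is at least $2$. If the coefficient of $x^p$ in $\prod_i(x-\theta_i)$ has the largest absolute value, and $\mu=\sum_i1/(1+|\theta_i|)$, then
\[
|p-\mu|\leq\sqrt N\,\bigl(1+\ln(3N+3)\bigr).
\]
\end{proposition}
\begin{proof}
Since $1$ is not a root, the derivation of~\eqref{eq:key} is valid for $z=1$. We have $|1-\theta|=1+|\theta|$ for $\theta<0$, and $|1-\theta|\geq(1+|\theta|)/3$ for $\theta\geq2$. Thus
\[
s^p\leq3(N+1)\prod_i\left(1+\frac{s-1}{1+|\theta_i|}\right)\leq(3N+3)e^{(s-1)\mu}.
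\]
Take $s=e^{\pm t}$ with $t=N^{-1/2}$. As $e^{\pm t}-1\leq\pm t+t^2$ and $\mu\leq N$, taking logarithms yields $\pm t(p-\mu)\leq1+\ln(3N+3)$.
\end{proof}

If a tree has matching number $\nu$, then by~\eqref{eq:match} its non-zero adjacency eigenvalues form $\nu$ pairs $\pm\lambda_1,\dots,\pm\lambda_\nu$, and
\begin{equation}\label{eq:prod}
\sum_{j=0}^\nu M_jx^{\nu-j}=\prod_{i=1}^\nu(x+\lambda_i^2).
\end{equation}
A standard switching argument bounds the corresponding value of $\mu$.

\begin{proposition}\label{prop:half}
If $\lambda_1,\dots,\lambda_\nu$ are the positive adjacency eigenvalues of a tree, then $\sum_i1/(1+\lambda_i^2)\leq\nu/2$.
\end{proposition}
\begin{proof}
The logarithmic derivative of~\eqref{eq:prod} at $x=1$ shows that this sum equals $\nu$ minus the average size of a matching. For any edge $uv$, adding $uv$ is an injection from the matchings covering neither $u$ nor $v$ to those covering both. So on average a matching covers at least one of these two vertices. Summing over the edges of a maximum matching, we find that on average at least $\nu$ vertices are covered. The average size is therefore at least $\nu/2$.
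\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We have $m(T)=\nu+1$, and a largest coefficient of~\eqref{eq:prod} is that of $x^{p_A(T)-1}$. The first inequality thus follows from Propositions~\ref{prop:mean} and~\ref{prop:half}.

For the second, let $B$ be the 0-1 vertex--edge incidence matrix of $T$. The matrix $B^{\mathsf T}B$, which is $2I$ plus the adjacency matrix of the line graph, has eigenvalues $\kappa_1\geq\dots\geq\kappa_{N-1}>0$. Merris~\cite{merris} proved that the eigenvalues $\partial_1\geq\dots\geq\partial_N$ of $D(T)$ satisfy
\[
\partial_1\geq-\frac2{\kappa_1}\geq\partial_2\geq-\frac2{\kappa_2}\geq\dots\geq-\frac2{\kappa_{N-1}}\geq\partial_N.
\]
The Rayleigh quotient of the all-ones vector gives $\partial_1\geq N-1$, so for $N\geq5$ Proposition~\ref{prop:mean} applies with $\theta_i=\partial_i/2$ and $p=p_D(T)$.

The tree obtained by subdividing each edge of $T$ once has bipartite adjacency matrix $B$, so its positive eigenvalues are the numbers $\sqrt{\kappa_i}$. By interlacing, and by Proposition~\ref{prop:half} for the subdivided tree,
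\[
\mu\geq\sum_{i=2}^{N-1}\frac{1}{1+1/\kappa_i}=N-2-\sum_{i=2}^{N-1}\frac1{1+\kappa_i}\geq\frac{N-3}{2}.
\]
Hence $p_D(T)\geq N/2-o(N)$. Finally, both ratios in the theorem lie in $[0,1]$, so their sum lies between $\frac12-o(1)$ and $\frac32+o(1)$. This is the bound on $f(T)$.
\end{proof}

\section{Concluding remarks}

The eigenvalue $-2$ coming from leaves with a common neighbor is well known from the work of Merris~\cite{merris} and Collins; see the survey~\cite{ah}. Combined with Proposition~\ref{prop:middle}, it gives $p_D(T)=(\frac12+o(1))N$ for all trees with $o(N)$ non-leaf vertices. This includes Wagner's trees, made of a fixed path with equally many leaves attached to each vertex. He suggested in~\cite{wagner} that their peak is eventually exactly $\lfloor N/2\rfloor$, and we obtain the asymptotic form of this prediction.

More generally, a conjecture that Collins~\cite{collins} attributes to Shor places $p_D(T)$ between $\lfloor N/2\rfloor$ and $\lceil(1-1/\sqrt5)N\rceil$ for every tree. The lower bound proved in~\cite{aalipour} is $\lfloor(N-2)/(1+\operatorname{diam}T)\rfloor$. The proof of Theorem~\ref{thm:sharp} gives $N/2-O(\sqrt N\log N)$ for every tree, but the triangle inequality seems too crude to reach the conjectured value.

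\begin{problem}
Remove the error term, and so prove the lower bound $p_D(T)\geq\lfloor N/2\rfloor$ in Shor's conjecture.
\end{problem}

\end{document}
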